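\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}^*}

\begin{document}

\title{Minimax rates for stochastic subgradient projection on consistent block least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a consistent linear system can be solved when its rows are split into $M$ blocks, which are sampled uniformly and accessed only through products with vectors. The parameters are those in the linear rate that Necoara and Singh proved for their algorithm SSP-LS: a Hoffman constant $c$ and a bound $\kappa>1$ on the condition numbers of the blocks. Each round allows $q$ products with the sampled block and $q$ with its transpose. For systems of equalities, with the dimension and $M$ unrestricted, we prove that the best worst-case relative mean square error of a randomized method after $k$ rounds is exactly $(1-\omega/c)^k$, where $\omega=\tanh^2\big(q\ln\frac{\kappa+1}{\kappa-1}\big)$. For $q=1$ this value is attained by SSP-LS with unit relaxation. The exponent in its published rate can therefore be improved by a factor tending to $8$ as $\kappa\to\infty$, also in the presence of inequalities, and no method with the same access gains more. For equalities with $c\ge4$ and any fixed $M\ge2$, again in unrestricted dimension, we determine the optimal number of rounds up to absolute constants. In the same setting, a method that chooses its own blocks needs $\Theta(\kappa\min\{c,\sqrt{cM}\}\ln(1/\varepsilon))$ products to reach a relative mean square error $\varepsilon\le 1/8$.
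\end{abstract}

\section{Introduction}

Large systems of linear equalities and inequalities are often processed one block of rows at a time. Projecting onto the solutions of a block may be expensive, while multiplying the block by a vector is cheap. The algorithm SSP-LS of \citet[Section 4]{NecSin:22} is designed for this situation. It takes one adaptive gradient step on a random block of equalities and then projects onto a random set of inequalities. For $\kappa^2\ge2$ and the best relaxation parameters, its analysis gives:
\begin{equation}\label{eq:old}
\E[\dist^2(x_k,\X)]\le\Big(1-\frac{1}{2c\kappa^2}\Big)^k\dist^2(x_0,\X).
\end{equation}
Here $\X$ is the solution set, the Hoffman constant $c$ describes how the blocks are positioned relative to each other, and $\kappa$ bounds the condition number of each block.

A single block can be solved to constant accuracy with $\mathcal O(\kappa)$ products. One may therefore hope that momentum or memory would reduce the factor $\kappa^2$ in \eqref{eq:old}. One may also hope that, with several products per sampled block, the costs due to $c$ and $\kappa$ would add instead of multiply. This paper determines how much can be gained in either way.

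\medskip

\noindent\textit{Previous work}. Linear rates for random projections were obtained by \citet{StrVer:09} for equalities, by \citet{LevLew:10} for mixed systems and by \citet{NeeTro:14} for blocks. Adaptive extrapolated steps, which avoid block projections, are analyzed in \citep{Nec:19}. Block projections computed inexactly, for example by conjugate gradients, are analyzed in \citep{LoiRic:19}. Accelerated variants appear in \citep{LeeSid:13,LiuWri:16,GowHan:18,GarDer:26}. These works analyze particular algorithms. For instance, the lower estimate in \citep{StrVer:09} concerns the randomized Kaczmarz iteration itself.

\medskip

\noindent The closest results to ours are lower bounds for a \textit{single} matrix accessed through products. \citet{Nem:92} treated deterministic methods, and \citet{BraHaz:20} treated randomized ones. \citet{CheDio:24} showed how to reduce adaptive randomized methods to block Krylov methods. Building on this reduction, \citet{DerEpp:26} proved that $\Omega(\kappa\ln(1/\varepsilon))$ products with a matrix and its transpose are needed for a relative residual $\varepsilon$, with a constant within a factor four of the upper bound. These results do not involve sampled blocks, nor the parameters $c$ and $M$.

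\medskip

\noindent For sums of functions, \citet{LanZho:18} give lower bounds on quadratics under a linear span restriction, and \citet{WooSre:16} cover all randomized methods by using nonquadratic functions. Stochastic problems with a common minimizer are studied in \citep{WooSre:21}. These bounds hold up to constants and depend on one condition number, which here corresponds to the product $c\kappa^2$. They do not separate $c$ from $\kappa$, and we will see that the two enter the complexity differently.

\medskip

\noindent\textit{Contributions}. A \textit{call} to a block is one product with it and one with its transpose. Our lower bounds apply to all randomized methods, with no restriction on memory, computation or the choice of vectors.
\begin{itemize}
\item[(i)] For equality systems with $q$ calls per uniformly sampled block, and with the dimension and $M$ unrestricted, the minimax error after $k$ rounds is exactly $(1-\omega/c)^k$. This holds for all $c\ge1$, $\kappa>1$ and $q,k\ge1$ (Theorem \ref{th:exact}). The value is attained by a method that needs no parameters and keeps only its iterate between rounds. For $q=1$ that method is SSP-LS. In dimension $n$ the lower bound on the contraction factor loses at most $20q^2k/n$.
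\item[(ii)] With inequalities, the same method has contraction factor $1-\omega/(c(1+2\omega))$ (Theorem \ref{th:upper}). By (i), the decrease per round is optimal within the factor $1+2\omega$, which tends to $1$ as $\kappa/q\to\infty$.
\item[(iii)] For equality systems with $c\ge4$ and any fixed $M\ge2$, in unrestricted dimension, the optimal exponent per round is $\Theta\big(\omega/c+\sqrt{\omega/(cM)}\big)$ (Theorem \ref{th:finite}). If the method chooses the blocks, the optimal exponent per call is $\Theta\big(1/(\kappa c)+1/(\kappa\sqrt{cM})\big)$ (Theorem \ref{th:free}). Thus the two costs multiply under every access pattern.
\end{itemize}
The upper bounds combine known tools, and the main contribution lies in the matching lower bounds. The systems used for (iii) have dimension at least exponential in the number of calls.

\medskip

\noindent\textit{Content}. Section 2 fixes the problem class and the access model. Section 3 gives the algorithms and their rates, Section 4 proves the lower bounds, and Section 5 illustrates the results.

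\section{Problem formulation and assumptions}

We use the notation of \citet{NecSin:22} and consider the consistent system:
\begin{equation}\label{eq:prob}
\text{find } x\in\mathcal Y\subseteq\rset^n:\quad A_\zeta^Tx=b_\zeta\;\;\forall\zeta\in\{1,\dots,M\},\qquad x\in\mathcal C_\xi\;\;\forall\xi\in\Omega_2 .
\end{equation}
The matrices $A_\zeta^T\ne0$ are the blocks of rows, and $\mathcal Y$ and $\mathcal C_\xi$ are polyhedra with easy projections. The index $\zeta$ is uniform, and $\xi$ has a given distribution. We write $\X$ for the solution set, $\bar x=\Pi_{\X}(x)$, $\mathcal A_\zeta=\{x:A_\zeta^Tx=b_\zeta\}$, and $P_\zeta$ for the orthogonal projector onto the range of $A_\zeta$.

\begin{assumption}\label{as:hoff}
For some $c\ge1$, the Hoffman inequality holds:
\[
\dist^2(x,\X)\le c\cdot\E\big[\dist^2(x,\mathcal A_\zeta)+\dist^2(x,\mathcal C_\xi)\big]\quad\forall x\in\mathcal Y .
\]
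\end{assumption}

\begin{assumption}\label{as:cond}
For some $\kappa>1$, every block satisfies $\|A_\zeta\|\,\|A_\zeta^\dagger\|\le\kappa$.
\end{assumption}

\noindent We speak of an \textit{equality system} when $\mathcal Y=\mathcal C_\xi=\rset^n$. Let $\mathcal P(c,\kappa,M)$ be the class of equality systems with $M$ blocks, in any dimension, that satisfy both assumptions and $\dist(0,\X)\le1$.

\medskip

\noindent A method knows $c$, $\kappa$, $M$ and all dimensions. In a \textit{call} to block $\zeta$ it receives $b_\zeta$ and $\|A_\zeta\|$, submits a vector $x$ and receives $A_\zeta^Tx$, and then submits a vector $y$ and receives $A_\zeta y$. The submitted vectors and the output $\hat x$ are arbitrary measurable functions of the past and of a random seed. We consider two kinds of access.
\begin{itemize}
\item \textit{Sampled blocks.} There are $k$ rounds, with independent uniform indices $\zeta_0,\dots,\zeta_{k-1}$. In round $t$ the method sees $\zeta_t$ and makes $q$ calls to that block.
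\item \textit{Chosen blocks.} The method makes $Q$ calls and selects the block for each one adaptively.
\end{itemize}
The minimax error
\[
\inf_{\text{methods}}\;\sup_{\mathcal P(c,\kappa,M)}\;\E[\dist^2(\hat x,\X)]
\]
is denoted by $R_k(M)$ in the first case and by $R^{\rm ch}_Q(M)$ in the second. We write $R_k(M,n)$ when only systems in dimension $n$ are allowed.

\medskip

\noindent Let $T_q$ be the Chebyshev polynomial of degree $q$, and define:
\[
T=T_q\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big),\qquad
p_*(\lambda)=\frac1T\,T_q\Big(\frac{\kappa^2+1-2\kappa^2\lambda}{\kappa^2-1}\Big),\qquad
\omega=1-\frac1{T^2}.
\]
Then $p_*(0)=1$ and $|p_*|\le1/T$ on $[\kappa^{-2},1]$. With $\theta=\min\{1,q/\kappa\}$, we have (see Appendix~1):
\begin{equation}\label{eq:omega}
\omega=\tanh^2\Big(q\ln\frac{\kappa+1}{\kappa-1}\Big),\qquad 0.9\,\theta^2\le\omega\le4\theta^2 .
\end{equation}

\section{Stochastic subgradient projection with inner steps}

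The adaptive step of SSP-LS is the first step of the conjugate gradient method of \citet{Cra:55}. When $q$ calls are available, we perform $q$ steps of that method. The inner loop stops early, and returns its current point, if the residual vanishes.

\begin{center}
\fbox{\parbox{13.5cm}{
\textbf{Algorithm 1 (SSP-LS with $q$ inner steps)}:\\
Choose $x_0\in\mathcal Y$. For $k\ge0$, sample $\zeta=\zeta_k$ and $\xi_k$, set $u_0=x_k$ and repeat for $j=0,\dots,q-1$:
\begin{align*}
&r_j=A_\zeta^Tu_j-b_\zeta,\qquad d_j=A_\zeta r_j+\frac{\|r_j\|^2}{\|r_{j-1}\|^2}\,d_{j-1}\quad(d_0=A_\zeta r_0),\\
&u_{j+1}=u_j-\frac{\|r_j\|^2}{\|d_j\|^2}\,d_j .
\end{align*}
Then set $v_k=u_q$ and $x_{k+1}=\Pi_{\mathcal Y}\big(\Pi_{\mathcal C_{\xi_k}}(v_k)\big)$.
}}
\end{center}

\noindent For $q=1$ this is SSP-LS with relaxation parameters $\delta=\beta=1$. We use the standard minimization property of Craig's method. If $H=A_\zeta A_\zeta^T$, $z\in\mathcal A_\zeta$ and $e=x_k-z$, then $v_k$ is the orthogonal projection of $z$ onto $x_k+\spn\{He,\dots,H^qe\}$.

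\subsection{Convergence analysis: any number of blocks}

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:hoff} and \ref{as:cond} hold. Then Algorithm 1 satisfies:
\[
\E[\dist^2(x_k,\X)]\le\Big(1-\frac{\omega}{c(1+2\omega)}\Big)^k\dist^2(x_0,\X).
\]
For equality systems the contraction factor can be replaced by $1-\omega/c$.
\end{theorem}

\begin{proof}
Put $e=x_k-\bar x_k$, $s=\|v_k-x_k\|$ and $t=\dist(v_k,\mathcal C_{\xi_k})$. The nonzero eigenvalues of $H/\|H\|$ lie in $[\kappa^{-2},1]$. Hence the minimization property gives:
\[
\|e\|^2-s^2=\|v_k-\bar x_k\|^2\le\|p_*(H/\|H\|)e\|^2\le\|e\|^2-\omega\|P_{\zeta_k}e\|^2 .
\]
Thus $s^2\ge\omega\dist^2(x_k,\mathcal A_{\zeta_k})$. Since $\bar x_k\in\mathcal C_{\xi_k}\cap\mathcal Y$, the two projections yield:
\[
\dist^2(x_{k+1},\X)\le\|e\|^2-s^2-t^2 .
\]
For equality systems, it remains to take expectations and use Assumption \ref{as:hoff}. In general $\dist(x_k,\mathcal C_{\xi_k})\le s+t$, so that:
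\[
\dist^2(x_k,\mathcal A_{\zeta_k})+\dist^2(x_k,\mathcal C_{\xi_k})\le(\omega^{-1}+2)(s^2+t^2),
\]
and we conclude in the same way.
\end{proof}

\subsection{Convergence analysis: few blocks}

For equality systems with small $M$, we combine the accelerated Kaczmarz scheme \citep{LeeSid:13,LiuWri:16,GowHan:18} with Chebyshev preconditioning, as used for example in \citep{ScaBac:17}. Define:
\[
G_\zeta=\tfrac12\Big(I-p_*\big(A_\zeta A_\zeta^T/\|A_\zeta\|^2\big)\Big),\qquad \mu=\frac{\omega}{4c},\qquad\tau=\sqrt{\frac{\mu}{M}} .
\]
Let $x^*$ be the solution of least norm. The polynomial $1-p_*$ has degree $q$ and no constant term, and $A_\zeta^T(y-x^*)=A_\zeta^Ty-b_\zeta$. Hence $G_\zeta(y-x^*)$ can be computed with $q$ calls.

\begin{center}
\fbox{\parbox{13.5cm}{
\textbf{Algorithm 2 (accelerated variant for equalities)}:\\
Set $x_0=z_0=0$. For $k\ge0$, sample $\zeta_k$ and update:
\begin{align*}
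&y_k=\frac{x_k+\tau z_k}{1+\tau},\qquad g_k=G_{\zeta_k}(y_k-x^*),\\
&x_{k+1}=y_k-g_k,\qquad z_{k+1}=(1-\tau)z_k+\tau y_k-\frac{\tau}{\mu}\,g_k .
\end{align*}
}}
\end{center}

\begin{theorem}\label{th:acc}
On $\mathcal P(c,\kappa,M)$, Algorithm 2 satisfies $\E\|x_k-x^*\|^2\le2(1-\tau)^k$.
\end{theorem}

\begin{proof}
The iterates and $x^*$ lie in the sum $\mathcal L$ of the ranges of the $A_\zeta$. We work in $\mathcal L$ and translate $x^*$ to the origin. Since $(1-1/T)/2\ge\omega/4$, we have $\frac\omega4P_\zeta\preceq G_\zeta\preceq I$. By Assumption \ref{as:hoff}, $G=\E[G_\zeta]\succeq\mu I$ on $\mathcal L$. Moreover, $G_\zeta\preceq MG$ implies $G_\zeta G^{-1}G_\zeta\preceq MG_\zeta$.

Put $\|z\|_*^2=\langle z,G^{-1}z\rangle$ and $w=(1-\tau)z_k+\tau y_k$. Conditionally on the past, we get:
\begin{align*}
\E\|x_{k+1}\|^2&\le\|y_k\|^2-\langle y_k,Gy_k\rangle,\\
\mu\E\|z_{k+1}\|_*^2&\le(1-\tau)\mu\|z_k\|_*^2+\tau\|y_k\|^2-2\tau\langle w,y_k\rangle+\langle y_k,Gy_k\rangle .
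\end{align*}
Since $\tau w=y_k-(1-\tau)x_k$, we also have:
\[
(1+\tau)\|y_k\|^2-2\tau\langle w,y_k\rangle=(1-\tau)\big(2\langle x_k,y_k\rangle-\|y_k\|^2\big)\le(1-\tau)\|x_k\|^2 .
\]
Therefore $\|x_k\|^2+\mu\|z_k\|_*^2$ contracts in expectation by the factor $1-\tau$. Its initial value is at most $2$.
\end{proof}

\section{Lower bounds for randomized methods}

Our hard systems are generated by positive semidefinite $n\times n$ matrices $H_1,\dots,H_M$, possibly random, and a fixed unit vector $x^*$. Take Haar orthogonal matrices $U_0,\dots,U_M$, independent of each other and of the $H_i$, and set:
\begin{equation}\label{eq:rot}
A_i=U_0H_i^{1/2}U_i^T,\qquad b_i=U_iH_i^{1/2}x^* .
\end{equation}
Suppose that the positive eigenvalues of each $H_i$ are within a factor $\kappa^2$ of each other, and that the projectors onto the ranges of the $H_i$ have average at least $I/c$. Then \eqref{eq:rot} belongs to $\mathcal P(c,\kappa,M)$, and its only solution is $U_0x^*$.

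The next lemma shows that arbitrary queries to \eqref{eq:rot} add only random directions. It adapts the idea of \citet{CheDio:24} to several matrices with a common solution.

\begin{lemma}\label{lem:span}
Consider a method that makes $Q$ calls to \eqref{eq:rot}, to the blocks $i_1,\dots,i_Q$. Its run can be generated from auxiliary randomness, independent of the $H_i$ and of any sampled indices, so that $H_i$ is read only when block $i$ is called and the following holds. There are $2Q+1$ independent standard Gaussian vectors among the auxiliary variables, with span $V_0$, and subspaces $V_t=V_{t-1}+\rset g_t$ determined by the run up to call $t$, such that:
\begin{equation}\label{eq:span}
g_t\in H_{i_t}(V_{t-1}+\rset x^*)+H_{i_t}^{1/2}V_0,\qquad \|\hat x-U_0x^*\|\ge\dist(x^*,V_Q).
\end{equation}
\end{lemma}

\begin{proof}
We reveal each $U_i$ only on the vectors where it is needed. Suppose that it has been fixed on a subspace $\mathcal D_i$. Given the past, $U_i$ is uniform among the orthogonal matrices with this restriction. To evaluate $U_i^Ty$, write $y=y'+\alpha u$, where $y'\in U_i\mathcal D_i$ and $u$ is a unit vector orthogonal to $U_i\mathcal D_i$. If $\alpha\neq0$, then $U_i^Tu$ is uniform on the unit sphere of $\mathcal D_i^\perp$. We generate it by projecting a fresh Gaussian vector onto $\mathcal D_i^\perp$ and normalizing, and we enlarge $\mathcal D_i$ by that Gaussian vector. Products $U_iv$ are generated in the same way from a second list of Gaussian vectors, and they enlarge $\mathcal D_i$ by $v$.

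A call needs two transposed products, $U_0^Tx$ and $U_i^Ty$, and we evaluate $U_0^T\hat x$ at the end. So the first list needs $2Q+1$ vectors. Let $V_0$ be their span, and let $g_t=H_i^{1/2}U_i^Ty$, where $y$ is submitted in call $t$ and $i=i_t$.

The space $\mathcal D_0$ grows only by vectors of $V_0$ and by the vectors $g_s$. Hence $U_0^Tx\in V_{t-1}$ in call $t$, and $U_0^T\hat x\in V_Q$. For $i\ge1$, the space $\mathcal D_i$ grows only by vectors of $V_0$, by $H_i^{1/2}x^*$ and by vectors $H_i^{1/2}U_0^Tx$. Hence $U_i^Ty\in V_0+H_i^{1/2}(V_{t-1}+\rset x^*)$ in call $t$. This proves \eqref{eq:span}.
\end{proof}

\subsection{Lower bound: many blocks}

We now show that the rate of Algorithm 1 on equality systems is exactly optimal. Each hard block has its spectrum on the alternation points of $p_*$, as in the classical bounds for one matrix \citep{Nem:92}, together with a kernel that accounts for $c$. The main step is to show that what was learned in earlier rounds is of almost no help on a new block.

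\begin{theorem}\label{th:exact}
Let $c\ge1$, $\kappa>1$ and $q,k\ge1$. If $\Delta=20q^2k/n<1$, then:
\[
\liminf_{M\to\infty}R_k(M,n)\ge(1-\Delta)\Big(1-\frac\omega c-\Delta\Big)_+^k .
\]
Consequently, in unrestricted dimension:
\[
\sup_MR_k(M)=\lim_{M\to\infty}R_k(M)=\Big(1-\frac\omega c\Big)^k .
\]
\end{theorem}

\begin{proof}
\textit{The spectrum.} Let $\kappa^{-2}=\lambda_1<\dots<\lambda_{q+1}=1$ be the points where $p_*(\lambda_j)=(-1)^{j-1}/T$, and let $L_j=\prod_{l\ne j}\lambda_l/(\lambda_l-\lambda_j)$. Lagrange interpolation gives $p(0)=\sum_jL_jp(\lambda_j)$ for every polynomial $p$ of degree at most $q$. The sign of $L_j$ is $(-1)^{j-1}$, so taking $p=p_*$ shows that $\sum_j|L_j|=T$. If $p(0)=1$ and all $w_j>0$, the Cauchy--Schwarz inequality gives:
\begin{equation}\label{eq:cs}
\sum_{j=1}^{q+1}w_jp(\lambda_j)^2\ge\Big(\sum_{j=1}^{q+1}\frac{L_j^2}{w_j}\Big)^{-1}.
\end{equation}

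\textit{The system.} Put $D=3qk+3$ and $N=n-(q+1)(D+1)$. Since $(q+1)(D+1)+D\le20q^2k$, we have $N>0$. Choose integers with sum $n$ such that:
\[
n_0=\lfloor N(1-1/c)\rfloor,\qquad n_j\ge\frac{N|L_j|}{cT}+D\quad(j=1,\dots,q+1).
\]
This is possible because the lower bounds, rounded up, have sum at most $N/c+(q+1)(D+1)$. Let $H_1,\dots,H_M$ be independent Haar conjugates of a diagonal matrix that has the eigenvalue $0$ with multiplicity $n_0$ and $\lambda_j$ with multiplicity $n_j$.

The projector onto the range of $H_i$ has expectation $(1-n_0/n)I$. For $c>1$ we have $1-n_0/n>1/c$, and for $c=1$ this projector equals $I$. By the law of large numbers, the average of these projectors is at least $I/c$ with probability tending to one as $M\to\infty$. On this event \eqref{eq:rot} belongs to $\mathcal P(c,\kappa,M)$ and has a unique solution.

\textit{One round.} Apply Lemma \ref{lem:span} with $Q=qk$, and condition on distinct values of $\zeta_0,\dots,\zeta_{k-1}$. Let $V$ and $V^+$ be the subspaces before and after a round, and put $v=\dim V\le D-2$. Let $e$ be the component of $x^*$ orthogonal to $V$; we may assume that $e\ne0$. The matrix $H$ of this round is independent of $V$. Denote its eigenspaces by $E_0,\dots,E_{q+1}$ and define:
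\[
Z=\bigoplus_{j=0}^{q+1}\Pi_{E_j}(V),\qquad\text{so that}\qquad Z^\perp=\bigoplus_{j=0}^{q+1}(E_j\cap V^\perp).
\]
The space $Z$ contains $V\supseteq V_0$ and is invariant under $H$ and $H^{1/2}$. Since $x^*\in V+e$, induction on \eqref{eq:span} gives $V^+\subseteq Z+\spn\{He,\dots,H^qe\}$. Let $w_j$ be the squared norm of the projection of $e/\|e\|$ onto $E_j\cap V^\perp$. Projecting onto $Z^\perp$ and using \eqref{eq:cs}, we obtain:
\begin{equation}\label{eq:round}
\frac{\dist^2(x^*,V^+)}{\dist^2(x^*,V)}\ge\min_{\deg p\le q,\;p(0)=1}\Big(w_0+\sum_{j\ge1}w_jp(\lambda_j)^2\Big)\ge w_0+\Big(\sum_{j\ge1}\frac{L_j^2}{w_j}\Big)^{-1}.
\end{equation}
Given $V$, the subspace $E_j\cap V^\perp$ has dimension $(n_j-v)_+$ almost surely, and its law is invariant under rotations of $V^\perp$. In particular, for $j\ge1$ the variable $w_j$ has the law $\mathrm{Beta}\big(\frac{n_j-v}2,\frac{n-n_j}2\big)$. Hence:
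\[
\E[w_0]=\frac{(n_0-v)_+}{n-v}\ge\frac{N(1-1/c)-D}{n},\qquad
\E\Big[\frac1{w_j}\Big]=\frac{n-v-2}{n_j-v-2}\le\frac{ncT}{N|L_j|}.
\]
By Jensen's inequality, the conditional expectation of the right side of \eqref{eq:round} is at least:
\[
\frac Nn\Big(1-\frac1c+\frac1{cT^2}\Big)-\frac Dn\ge1-\frac\omega c-\Delta .
\]

\textit{All rounds.} Initially, $\E[\dist^2(x^*,V_0)]=1-(2qk+1)/n\ge1-\Delta$. Thus, for distinct indices:
\[
\E[\dist^2(x^*,V_Q)]\ge(1-\Delta)(1-\omega/c-\Delta)_+^k .
\]
As $M\to\infty$, the probability that an index repeats or that the average projector is not at least $I/c$ tends to zero. Since $\dist(x^*,V_Q)\le1$, discarding these events costs $o(1)$, and the first statement follows from \eqref{eq:span}. Letting $n\to\infty$ and using Theorem \ref{th:upper} gives the second.
\end{proof}

\noindent Equality systems are special cases of \eqref{eq:prob}. The lower bound therefore also applies to mixed systems, whatever access the method has to the inequalities.

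\subsection{Lower bound: fixed number of blocks}

For fixed $M$ the blocks are revisited, and the independence used above is lost. We replace it by a deterministic construction, in which the information gained by a method is measured by a weighted count of the subsequences of its call sequence. In this section $M\ge2$ and $c\ge4$. Define:
\[
\eta=4\sqrt{M/c},\qquad S=\frac{(1+\eta)^2}{M-1},\qquad S_0=\frac{\eta(1+\eta)}{M}.
\]
Then $S_0\le S\le(1+2\sqrt2)^2<15$. Fix the total number $Q$ of calls and positive numbers $\pi_1,\dots,\pi_\ell$ with sum one.

A \textit{run} of a word over $\{1,\dots,M\}$ is a maximal segment of equal letters. Let $\mathcal W$ be the set of words with at most $Q+1$ runs, each of length at most $\ell$. The empty word $\emptyset$ has mass $m(\emptyset)=1$. A word with run lengths $j_1,\dots,j_r$ has mass:
\[
m(w)=S_0S^{r-1}\pi_{j_1}\cdots\pi_{j_r}.
\]
Let $\phi\in\rset^{\mathcal W}$ have the entries $\phi_w=\sqrt{m(w)}$, and let $e_w$ be the coordinate vectors. Each word $w\in\mathcal W$ that does not end in $i$ contributes rows to block $i$, as follows.
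\begin{itemize}
\item If $w$ has at most $Q$ runs, it is the root of the path $w,wi,\dots,wi^\ell$. Each edge $\{u,ui\}$ of this path gives the row $e_u/\phi_u-e_{ui}/\phi_{ui}$, scaled to unit norm.
\item If $w$ has $Q+1$ runs, it gives the single row $e_w$.
\end{itemize}
For each $i$, these paths and singletons partition $\mathcal W$. All path rows are orthogonal to $\phi$. Let $J_i$ be the sum of $aa^T$ over the rows $a$ of block $i$.

The underlying graph is a truncated free product of paths. The second estimate below is a weighted form of the usual spectral bound for trees, which goes back to \citet{Kes:59}.

\begin{lemma}\label{lem:tree}
The positive eigenvalues of $J_i$ are within a factor $30+4\sum_j1/\pi_j$ of each other, and they all equal one if $\ell=1$. The projectors onto the ranges of $J_1,\dots,J_M$ have average at least $I/c$.
\end{lemma}

\begin{proof}
Consider one path and divide its masses by the mass of its root. They become $m_0=1$ and $m_j=S'\pi_j$, where $S'=S_0$ if the root is $\emptyset$ and $S'=S$ otherwise. Let $J$ be the restriction of $J_i$ to this path, and let $P$ be the projector onto its range. The kernel of $J$ is spanned by $(\sqrt{m_j})_{j=0}^\ell$.

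The rows of the odd edges are orthonormal, and so are those of the even edges. Hence $\|J\|\le2$. Write $x_j=\sqrt{m_j}f_j$ and $r_j=1/m_{j-1}+1/m_j$, so that $\langle x,Jx\rangle=\sum_j(f_j-f_{j-1})^2/r_j$. By the Cauchy--Schwarz inequality:
\[
\|Px\|^2\le\sum_{j\ge1}m_j(f_j-f_0)^2\le S'\Big(\sum_jr_j\Big)\langle x,Jx\rangle\le\Big(15+2\sum_j\frac1{\pi_j}\Big)\langle x,Jx\rangle .
\]
Singletons have eigenvalue one, so the bound on the eigenvalues follows. If $\ell=1$, all the rows of a block are orthonormal.

Next, put $y^2=\sum_{j\ge1}x_j^2$. Using the description of the kernel, $1+S'\le16$ and Young's inequality, we get:
\[
\|Px\|^2\ge x_0^2+y^2-\frac{(|x_0|+\sqrt{S'}y)^2}{1+S'}=\frac{(\sqrt{S'}|x_0|-y)^2}{1+S'}\ge\frac1{16}\Big(\frac{\eta S'}{1+\eta}x_0^2-\eta y^2\Big).
\]
The final bound also holds for a singleton, viewed as a root with $S'=S$ and $y=0$. We sum it over all paths and singletons of all blocks. The empty word is a root $M$ times. Every other word is a root $M-1$ times and a nonroot once. Since
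\[
\frac{M\eta S_0}{1+\eta}=\frac{(M-1)\eta S}{1+\eta}-\eta=\eta^2,
\]
the sum of the $M$ projectors is at least $(\eta^2/16)I=(M/c)I$.
\end{proof}

\noindent Take $d=2(2Q+1)|\mathcal W|$ and identify $\rset^n$ with the space of matrices $\rset^{\mathcal W\times d}$. We use \eqref{eq:rot} with $H_iX=J_iX$ and $x^*=e_\emptyset z^T$, where $z\in\rset^d$ is a fixed unit vector. Let $\mathcal S_t$ be the set of words in $\mathcal W$ that are subsequences, not necessarily contiguous, of $i_1\cdots i_t$. Its total mass is denoted by $m(\mathcal S_t)$.

\begin{lemma}\label{lem:words}
For every method making $Q$ calls to this system, we have:
\[
\|\hat x-U_0x^*\|^2\ge\frac{\chi}{m(\mathcal S_Q)},
\]
where $\chi\ge0$ depends only on the Gaussian vectors spanning $V_0$, and $\E[\chi]=1/2$.
\end{lemma}

\begin{proof}
The rows of the $2Q+1$ Gaussian matrices span a uniformly random subspace of $\rset^d$ of dimension $d/2$. Let $z'$ be the component of $z$ orthogonal to it, and put $\chi=\|z'\|^2$. Then $\E[\chi]=1/2$. The map $X\mapsto Xz'$ vanishes on $V_0$ and on each $H_i^{1/2}V_0$. It sends $x^*$ to $\chi e_\emptyset$ and $H_iX$ to $J_iXz'$.

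We claim that, for $X\in V_t$, the vector $Xz'$ is supported on $\mathcal S_t$ and orthogonal to $\phi$. By \eqref{eq:span} and induction, $g_tz'$ is a combination of those rows of block $i_t$ whose support meets $\mathcal S_{t-1}$. These are path rows, because the words in $\mathcal S_{t-1}$ have at most $Q$ runs. Hence they are orthogonal to $\phi$. If an edge $\{u,ui_t\}$ meets $\mathcal S_{t-1}$, then $u\in\mathcal S_{t-1}$, so both endpoints lie in $\mathcal S_t$. This proves the claim.

Let $\phi'$ equal $\phi$ on $\mathcal S_Q$ and zero elsewhere. For every $X\in V_Q$, we get:
\[
\chi=\langle(x^*-X)z',\phi'\rangle\le\|x^*-X\|\sqrt{\chi\,m(\mathcal S_Q)} .
\]
Together with \eqref{eq:span}, this gives the statement.
\end{proof}

\noindent We bound $m(\mathcal S_Q)$ with two elementary relations. Put $\nu_0=6\eta+4\eta^2$ and
\[
\psi_0=\frac1{1+\nu_0/2}=\frac1{(1+\eta)(1+2\eta)}.
\]
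Summing a geometric series gives:
\begin{equation}\label{eq:two}
1+\sum_{r\ge1}\eta(1+\eta)(1+\eta)^{2(r-1)}\psi_0^r=2 .
\end{equation}
Moreover, for $\nu>0$ and every integer $h\ge1$ (see Appendix 2):
\begin{equation}\label{eq:mean}
\frac1h\sum_{g=1}^h(1+\nu)^{-g}\le\frac1{1+h\nu/2}.
\end{equation}
The next theorem shows that the better of Algorithms 1 and 2 has the optimal exponent up to an absolute constant.

\begin{theorem}\label{th:finite}
Let $c\ge4$, $\kappa>1$, $M\ge2$ and $q,k\ge1$, and put $\gamma=\frac\omega c+\sqrt{\frac{\omega}{cM}}$. Then, with the absolute constant $C=5\cdot10^4$:
\[
\tfrac14e^{-C\gamma k}\le R_k(M)\le2e^{-\gamma k/3}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorems \ref{th:upper} and \ref{th:acc}, since $\max\{\omega/c,\tau\}\ge\gamma/3$.

For the lower bound, take $Q=qk$. The call sequence is $\zeta_0\cdots\zeta_{k-1}$ with each letter repeated $q$ times. Consider a word with run lengths $j_1,\dots,j_r$, and shorten its runs to the lengths $\lceil j_s/q\rceil$. The word lies in $\mathcal S_Q$ only if the shortened word is a subsequence of $\zeta_0\cdots\zeta_{k-1}$. In a greedy matching, each sampled index equals the next required letter with probability $1/M$. Hence, for $B\sim\mathrm{Bin}(k,1/M)$ and any $\nu>0$, this event has probability:
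\[
\mathbb P\Big(B\ge\sum_s\lceil j_s/q\rceil\Big)\le\Big(1+\frac\nu M\Big)^k\prod_s(1+\nu)^{-\lceil j_s/q\rceil}.
\]
Suppose that $\pi$ and $\nu$ satisfy:
\begin{equation}\label{eq:psi}
\sum_{j=1}^\ell\pi_j(1+\nu)^{-\lceil j/q\rceil}\le\psi_0 .
\end{equation}
The letters of $r$ runs can be chosen in $M(M-1)^{r-1}$ ways. Summing over all words and using \eqref{eq:two}, we obtain $\E[m(\mathcal S_Q)]\le2e^{k\nu/M}$. The variable $\chi$ is independent of the sampled indices. Thus Lemma \ref{lem:words} and Jensen's inequality give:
\begin{equation}\label{eq:lownu}
\E\|\hat x-U_0x^*\|^2\ge\tfrac14e^{-k\nu/M}.
\end{equation}

It remains to satisfy \eqref{eq:psi} and Assumption \ref{as:cond} with a small $\nu$. Put $K=\max\{1,\lfloor\kappa/(4q)\rfloor\}$. If $K=1$, take $\ell=1$ and $\nu=\nu_0$; both requirements hold. If $K\ge2$, we take $\ell=qh$ and $\pi_j=\bar\pi_{\lceil j/q\rceil}/q$, where $\bar\pi_1,\dots,\bar\pi_h$ have sum one and $\sum_g1/\bar\pi_g\le K^2$. Assumption \ref{as:cond} then follows from Lemma \ref{lem:tree}, because:
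\[
30+4\sum_j\frac1{\pi_j}\le30+4q^2K^2\le16q^2K^2\le\kappa^2 .
\]
The choice of $\bar\pi$ depends on $\eta$.

If $\eta\le1$, take $h=K$, $\bar\pi_g=1/K$ and $\nu=\nu_0/K\le10\eta/K$. Then \eqref{eq:psi} follows from \eqref{eq:mean}.

If $\eta>1$, put $\alpha=\min\{1,\eta/K\}$ and $N_h=\sum_{g=1}^h(1+\alpha)^g$. Let $h$ be the largest integer with $N_h\le\alpha K^2$. It exists because $N_1\le2\le\alpha K^2$. Since $N_{h+1}\le3N_h$, we have $N_h\ge\alpha K^2/3$. Take $\bar\pi_g=(1+\alpha)^g/N_h$, so that $\sum_g1/\bar\pi_g\le N_h/\alpha\le K^2$. Define $\nu$ by:
\[
1+\nu=(1+\alpha)(1+\nu'),\qquad \nu'=\frac{18\eta^2}{\alpha K^2}=18\max\Big\{\frac\eta K,\frac{\eta^2}{K^2}\Big\}.
\]
The left side of \eqref{eq:psi} is at most $1/(N_h\nu')\le1/(6\eta^2)\le\psi_0$, and $\nu\le\alpha+2\nu'$.

In all cases $\nu\le37(\eta/K+\eta^2/K^2)$. Moreover $1/K\le8\theta$, so \eqref{eq:omega} gives $1/K^2\le72\omega$. Therefore:
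\[
\frac\nu M\le37\Big(36\sqrt{\frac{\omega}{cM}}+1152\,\frac\omega c\Big)\le C\gamma .
\]
Substituting this bound in \eqref{eq:lownu} completes the proof.
\end{proof}

\noindent Finally, we let the method choose its blocks. The call sequence is then adaptive, so we bound $m(\mathcal S_Q)$ for every possible sequence.

\begin{theorem}\label{th:free}
Let $c\ge4$, $\kappa>1$, $M\ge2$ and $Q\ge1$, and put $\gamma'=\frac1\kappa\big(\frac1c+\frac1{\sqrt{cM}}\big)$. Then:
\[
\tfrac14e^{-1024\gamma'Q}\le R^{\rm ch}_Q(M)\le3e^{-\gamma'Q/7}.
\]
\end{theorem}

\begin{proof}
For the upper bound, simulate $\lfloor Q/q\rfloor\ge Q/(2\kappa)-1$ sampled rounds with $q=\lceil\kappa\rceil$. By \eqref{eq:omega}, $0.9\kappa\gamma'\le\gamma\le1$. Theorem \ref{th:finite} then gives an error of at most $2e^{1/3}e^{-0.15\gamma'Q}$.

For the lower bound, take $\ell=\max\{1,\lfloor\kappa/4\rfloor\}$ and $\pi_j=1/\ell$. Either $\ell=1$ or $30+4\ell^2\le\kappa^2$, so the system belongs to $\mathcal P(c,\kappa,M)$ by Lemma \ref{lem:tree}. Put $\nu=\nu_0/((M-1)\ell)$ and fix any call sequence. For $w\in\mathcal S_Q$, let $\pos(w)$ be the least $t$ with $w\in\mathcal S_t$, and define:
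\[
\tilde m(w)=m(w)(1+\nu)^{-\pos(w)} .
\]
The \textit{children} of $w$ are the words $wi^j$ obtained by appending one new run. Those that lie in $\mathcal S_Q$ have distinct positions, all larger than $\pos(w)$. Indeed, the letter at the position determines $i$, and for fixed $i$ the position increases strictly with $j$.

A nonempty word $w\in\mathcal S_Q$ has $(M-1)\ell$ children of equal mass, with total mass $(1+\eta)^2m(w)$. By \eqref{eq:mean}, the sum of $\tilde m$ over its children in $\mathcal S_Q$ is at most $(1+\eta)^2\psi_0\tilde m(w)$. The empty word has $M\ell$ children of equal mass, with total mass $\eta(1+\eta)$, and the corresponding sum is at most $\eta(1+\eta)\psi_0$. Summing over generations and using \eqref{eq:two}, we get $\sum_{w\in\mathcal S_Q}\tilde m(w)\le2$.

Hence $m(\mathcal S_Q)\le2e^{\nu Q}$, and Lemma \ref{lem:words} gives a mean square error of at least $\frac14e^{-\nu Q}$. Since $\ell\ge\kappa/8$ and $M-1\ge M/2$, we conclude with:
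\[
\nu\le\frac{16}{\kappa}\Big(\frac{24}{\sqrt{cM}}+\frac{64}{c}\Big)\le1024\gamma' . \qedhere
\]
\end{proof}

\noindent In both constructions all blocks have the same singular values. The lower bounds therefore also hold when blocks are sampled in proportion to their squared Frobenius norms, as suggested in \citep{NecSin:22}.

\section{Illustrative examples}

\noindent\textbf{Example 1} [One call per block]: For $q=1$ we have $\omega=4\kappa^2/(\kappa^2+1)^2$. On equality systems with unrestricted dimension and $M$, the optimal contraction factor is:
\[
1-\frac{4\kappa^2}{c(\kappa^2+1)^2},
\]
and SSP-LS attains it. On mixed systems, Theorem \ref{th:upper} bounds the factor of SSP-LS by $1-4/(c(\kappa^2+11))$. In both cases the decrease per round exceeds the one in \eqref{eq:old} by a ratio that tends to $8$ as $\kappa\to\infty$. By Theorem \ref{th:exact}, no method with one call per sampled block can guarantee a ratio above $8$.

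\medskip

\noindent\textbf{Example 2} [Reusing a block]: Take $c=\kappa=100$. The optimal decrease $\omega/c$ is about $4.0\cdot10^{-6}$ for $q=1$ and $3.9\cdot10^{-4}$ for $q=10$. In the worst case over equality systems with many blocks, ten calls to one block are thus worth almost a hundred calls to freshly sampled blocks, however those calls are used.

\medskip

\noindent\textbf{Example 3} [Effect of the number of blocks]: Consider equality systems with $c\ge4$ and $M\ge2$, and a target mean square error $\varepsilon\le1/8$. By Theorems \ref{th:finite} and \ref{th:free}, the optimal number of calls is $\ln(1/\varepsilon)$ times the following quantity, up to absolute constants.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $M\le c$ & $c\le M\le c\kappa^2$ & $M\ge c\kappa^2$\\ \hline
sampled blocks, $q=1$ & $\kappa\sqrt{cM}$ & $\kappa\sqrt{cM}$ & $c\kappa^2$\\ \hline
chosen blocks & $\kappa\sqrt{cM}$ & $c\kappa$ & $c\kappa$\\ \hline
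\end{tabular}
\end{center}

\noindent With one call per sampled block, the order $c\kappa^2$ of SSP-LS is optimal exactly when $M$ is at least of order $c\kappa^2$. Choosing the blocks gains no more than a constant factor when $M\le c$.

\medskip

\noindent These are worst-case statements for methods that access the blocks through products. For fixed $M$, we have not determined the sharp constants, nor whether hard systems exist in polynomial dimension.

\section*{Appendix}

\noindent\textbf{1.} \textit{Proof of \eqref{eq:omega}}. Let $x=\ln\frac{\kappa+1}{\kappa-1}$. Then $\cosh x=\frac{\kappa^2+1}{\kappa^2-1}$, so $T=\cosh(qx)$ and $\omega=\tanh^2(qx)$. We also have $x\ge2/\kappa$ and $\tanh x=2\kappa/(\kappa^2+1)\le2/\kappa$. Since $\tanh$ is increasing and concave on $[0,\infty)$ and vanishes at zero:
\[
\theta\tanh2\le\tanh(2\theta)\le\tanh(qx)\le\min\{1,q\tanh x\}\le2\theta .
\]
Finally, $\tanh^22>0.9$.

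\medskip

\noindent\textbf{2.} \textit{Proof of \eqref{eq:mean}}. Put $x=h\nu$. The left side equals $(1-(1+\nu)^{-h})/x$, which is at most $(1-e^{-x})/x$. The inequality $\tanh(x/2)\le x/2$ is equivalent to $e^{-x}\ge(2-x)/(2+x)$. Hence $(1-e^{-x})/x\le2/(2+x)$.

\begin{thebibliography}{99}

\bibitem[Braverman et al.(2020)]{BraHaz:20}
M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, \textit{The gradient complexity of linear regression}, Conference on Learning Theory, 2020.

\bibitem[Chewi et al.(2024)]{CheDio:24}
S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, \textit{Query lower bounds for log-concave sampling}, Journal of the ACM, 71(4), 2024.

\bibitem[Craig(1955)]{Cra:55}
E.J. Craig, \textit{The N-step iteration procedures}, Journal of Mathematics and Physics, 34: 64--73, 1955.

\bibitem[Derezi\'nski et al.(2026)]{DerEpp:26}
M. Derezi\'nski, E.N. Epperly and R.A. Meyer, \textit{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.

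\bibitem[Garg and Derezi\'nski(2026)]{GarDer:26}
S. Garg and M. Derezi\'nski, \textit{Perfect parallelization in mini-batch SGD with classical momentum acceleration}, arXiv:2605.18609, 2026.

\bibitem[Gower et al.(2018)]{GowHan:18}
R.M. Gower, F. Hanzely, P. Richt\'arik and S. Stich, \textit{Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization}, Advances in Neural Information Processing Systems, 2018.

\bibitem[Kesten(1959)]{Kes:59}
H. Kesten, \textit{Symmetric random walks on groups}, Transactions of the American Mathematical Society, 92: 336--354, 1959.

\bibitem[Lan and Zhou(2018)]{LanZho:18}
G. Lan and Y. Zhou, \textit{An optimal randomized incremental gradient method}, Mathematical Programming, 171: 167--215, 2018.

\bibitem[Lee and Sidford(2013)]{LeeSid:13}
Y.T. Lee and A. Sidford, \textit{Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems}, IEEE Symposium on Foundations of Computer Science, 2013.

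\bibitem[Leventhal and Lewis(2010)]{LevLew:10}
D. Leventhal and A.S. Lewis, \textit{Randomized methods for linear constraints: convergence rates and conditioning}, Mathematics of Operations Research, 35(3): 641--654, 2010.

\bibitem[Liu and Wright(2016)]{LiuWri:16}
J. Liu and S.J. Wright, \textit{An accelerated randomized Kaczmarz algorithm}, Mathematics of Computation, 85: 153--178, 2016.

\bibitem[Loizou and Richt\'arik(2019)]{LoiRic:19}
N. Loizou and P. Richt\'arik, \textit{Convergence analysis of inexact randomized iterative methods}, arXiv:1903.07971, 2019.

\bibitem[Necoara(2019)]{Nec:19}
I. Necoara, \textit{Faster randomized block Kaczmarz algorithms}, SIAM Journal on Matrix Analysis and Applications, 40(4): 1425--1452, 2019.

\bibitem[Necoara and Singh(2022)]{NecSin:22}
I. Necoara and N.K. Singh, \textit{Stochastic subgradient projection methods for composite optimization with functional constraints}, arXiv:2204.08204; corrected version of Journal of Machine Learning Research, 23(265): 1--35, 2022.

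\bibitem[Needell and Tropp(2014)]{NeeTro:14}
D. Needell and J.A. Tropp, \textit{Paved with good intentions: analysis of a randomized block Kaczmarz method}, Linear Algebra and its Applications, 441: 199--221, 2014.

\bibitem[Nemirovski(1992)]{Nem:92}
A. Nemirovski, \textit{Information-based complexity of linear operator equations}, Journal of Complexity, 8(2): 153--175, 1992.

\bibitem[Scaman et al.(2017)]{ScaBac:17}
K. Scaman, F. Bach, S. Bubeck, Y.T. Lee and L. Massouli\'e, \textit{Optimal algorithms for smooth and strongly convex distributed optimization in networks}, International Conference on Machine Learning, 2017.

\bibitem[Strohmer and Vershynin(2009)]{StrVer:09}
T. Strohmer and R. Vershynin, \textit{A randomized Kaczmarz algorithm with exponential convergence}, Journal of Fourier Analysis and Applications, 15: 262--278, 2009.

\bibitem[Woodworth and Srebro(2016)]{WooSre:16}
B. Woodworth and N. Srebro, \textit{Tight complexity bounds for optimizing composite objectives}, Advances in Neural Information Processing Systems, 2016.

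\bibitem[Woodworth and Srebro(2021)]{WooSre:21}
B. Woodworth and N. Srebro, \textit{An even more optimal stochastic optimization algorithm: minibatching and interpolation learning}, Advances in Neural Information Processing Systems, 2021.

\end{thebibliography}

\end{document}
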